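# On the Computational Role of Information Structure in Reinforcement Learning: An Exact Exponent for Every Sequential Team

Claude

*Autonomous unpublished manuscript*

## Abstract

The information structure of a sequential team records which variables affect each system variable and which are available at each decision. Altabaa and Yang used it to bound the sample complexity of reinforcement learning, leaving planning to an oracle. We determine the cost of near-optimal planning and learning for every fixed information structure.

To each structure we attach an exponent $\kappa\in\{1,2,\dots,\infty\}$, computed from its graph by two tests and a short recursion. When $\kappa$ is finite, an $\varepsilon$-optimal policy for an instance of size $n$ can be found in time $n^{O((\varepsilon^{-2}\log n)^{\kappa-1})}$. Under the Exponential Time Hypothesis, the exponent is optimal for each individual structure. When $\kappa=\infty$, approximation to constant accuracy is NP-hard. The same exponent governs reinforcement learning. Every value of $\kappa$ occurs with at most two agents, and the largest finite value with $k$ decisions is $2^{k-1}$.

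## 1 Introduction

The *information structure* of a sequential team lists, for every variable, the earlier variables on which it may depend. Since Witsenhausen (1971) and Ho and Chu (1972), control theorists have sorted structures into classical, partially nested and non-classical ones, on the understanding that this governs the difficulty of a problem.

Altabaa and Yang (2024) brought this view to reinforcement learning. They introduced partially-observable sequential teams (POSTs) and, under a revealing condition, bounded their sample complexity through a $d$-separating set. Their bound is computed after deleting all edges into actions. What the agents know when they act therefore enters only through a planning oracle.

This paper answers the complementary question: *given an information structure, how much time does it take to find or learn a near-optimal policy?* We fix the structure and let the alphabets grow. For small constant accuracy, the answer depends on one number, the *splitting exponent* $\kappa$.

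| Exponent | Complexity for instances of size $n$ |
|---|---|
| $\kappa=1$ | polynomial, even for exact optimization |
| $2\le\kappa<\infty$ | $\exp((\log n)^{\kappa\pm o(1)})$, under the Exponential Time Hypothesis |
| $\kappa=\infty$ | NP-hard |

### 1.1 Overview of contributions and technical challenges

**An exact exponent for overlapping independent observations.** The core case is a static team whose members see arbitrary subsets of some independent variables. Our algorithm replaces decision makers by best responses to sampled hints, and then treats the senders of those hints as new decision makers. To reach the optimal running time, it samples different variables at different rates. The lower bound reverses this process, replacing one long message by two shorter ones. Both constructions obey the same recursion (Theorems 1 and 2).

**A classification of all POSTs.** Either of two graphical patterns makes a POST NP-hard to approximate. Without them, it reduces to the core case with no change in the scale of the reward (Theorem 3). The classification carries over to learning without a revealing condition (Corollary 6).

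**Rewards with their own information structure.** When the reward reads only some variables, the agents can be forced to report others to it. We use this to extend the classification to arbitrary reward scopes, provided actions are observed through system variables (Theorem 7).

### 1.2 Related Work

**Complexity of decentralized control.** Hardness is known for particular structures, including two-agent static teams and the discrete Witsenhausen problem (Papadimitriou and Tsitsiklis, 1982, 1986). It is also known for broad classes such as Dec-POMDPs (Bernstein et al., 2002) and limited-memory influence diagrams (Mauá et al., 2012). Lauritzen and Nilsson (2001) and Mahajan and Tatikonda (2009) give sufficient graphical conditions for simplifying a team. Liu, You and Zhang (2026) study quasi-classical structures over long horizons under observability assumptions. We know of no earlier work that determines the time needed for approximation for every structure.

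**Free games.** The closest work is that of Aaronson, Impagliazzo and Moshkovitz (2014). They show that games with independent, *disjoint* questions have complexity $\exp((\log n)^{2\pm o(1)})$ for any fixed number of at least two provers. Related algorithms appear in Brandão and Harrow (2013), Saldi et al. (2019) and Bernasconi et al. (2026), and Golowich (2026) refines the lower bounds. These games have $\kappa=2$. We borrow the idea of best responses to samples from this literature, and show that overlapping questions produce every larger exponent.

**Techniques.** Our row–column test adapts the Merlin–Arthur protocol of Aaronson and Wigderson (2009). Our static reduction follows the idea of Ho and Chu (1972) and uses the factorization of lattice conditional independence models (Andersson and Perlman, 1993). The link between coding and maximum coverage appears in Barman and Fawzi (2018). Section 5 uses information checking (Rabin and Ben-Or, 1989). It also uses collider and forced-copying constructions from the study of value of information (van Merwijk et al., 2022; Carey et al., 2024).

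### 1.3 Notation

We write $P+u$ for $P\cup\{u\}$ and $x_P$ for $(x_v)_{v\in P}$. Actions are indexed by $a,b,c$, and $d=(d_a)$ is the vector of their values. The value of a policy is $V(\pi)$, and the optimum is $V^*$. Policies are deterministic unless stated otherwise, since common randomness cannot increase $V^*$.

Instances are given by explicit alphabets and rational tables, of total length $n$. Throughout, $0<\varepsilon\le1$. Constants in $O(\cdot)$ depend only on the structure, and $\tilde O$ hides polylogarithmic factors. The Exponential Time Hypothesis (ETH) implies that 3SAT formulas of size $N$ cannot be decided in time $2^{o(N)}$ (Impagliazzo et al., 2001).

## 2 Free Teams and the Splitting Exponent

Let $\mathcal K=(K_a)$ be a finite family of subsets of a finite set $\Omega$. A *free team* on $\mathcal K$ consists of independent finite random variables $(x_v)_{v\in\Omega}$ and a reward $r(x,d)\in[0,1]$. Action $d_a$ is chosen as a function of $x_{K_a}$.

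**Definition 1 (Splitting exponent).** A pair $(P,u)$, with $P\subseteq\Omega$ and $u\in\Omega\setminus P$, is *admissible* if some $K_a$ contains $P$ and omits $u$. On admissible pairs define

$$F(P,u)=\max\Big\{1,\ \max_{z}\big[F(P+u,z)+F(P+z,u)\big]\Big\},$$

where $z\notin P+u$ ranges over the elements for which both pairs on the right are admissible. Set $\kappa(\mathcal K)=\max_uF(\emptyset,u)$, or $1$ if no pair is admissible.

Equivalently, $F(P,u)$ is the largest number of leaves in a *splitting tree* with root $(P,u)$. This is a binary tree of admissible pairs in which each internal node splits as in the recursion.

Informally, a team with $L$-bit actions can commit to about $L^{F(P,u)}$ bits that depend on $x_P$, and open them at positions chosen by $x_u$. Our first two results show that this accounts exactly for the difficulty of free teams.

**Theorem 1 (Upper bound).** *Let $\kappa=\kappa(\mathcal K)$. An $\varepsilon$-optimal policy of a free team on $\mathcal K$ can be computed deterministically in time $n^{O((\varepsilon^{-2}\log n)^{\kappa-1})}$. If $\kappa=1$, the policy is optimal.*

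**Theorem 2 (Lower bound).** *Let $\kappa=\kappa(\mathcal K)\ge2$. There are $\gamma>0$ and a reduction, running in time $2^{\tilde O(N^{1/\kappa})}$, from 3SAT formulas of size $N$ to free teams on $\mathcal K$. Satisfiable formulas give $V^*=1$, and unsatisfiable ones give $V^*\le1-\gamma$.*

The proofs are in Appendix A.

## 3 Information Structure

### 3.1 Partially-Observable Sequential Teams

We use the model of Altabaa and Yang (2024). The variables $1,\dots,T$ are divided into system variables $\mathcal S$ and actions $\mathcal A$, and $\mathcal O\subseteq\mathcal S$ is observable. Variable $t$ has an information set $\mathcal I_t\subseteq[t-1]$, with $\mathcal I_a\subseteq\mathcal O\cup\mathcal A$ for actions. These data form the *information structure* $\mathcal I$.

An *instance* specifies nonempty finite alphabets, a kernel for each system variable given its information set, and a reward $R(x_{\mathcal O},d)\in[0,1]$. A policy chooses each action as a function of its information set.

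Let $\mathcal G$ be the DAG with edges $s\to t$ for $s\in\mathcal I_t$, and let $\mathcal G^\circ$ be its subgraph on $\mathcal S$. Ancestors are proper and refer to $\mathcal G$ unless stated otherwise. All $d$-separation statements refer to $\mathcal G^\circ$.

### 3.2 Information Structure Determines the Running Time

**Definition 2 (Exponent of a structure).** Put $K_a=\mathcal I_a\cap\mathcal S$.

1. The structure is *signaling* if some action $b$ is an ancestor of an action $a$ and $K_b\not\subseteq K_a$.
2. It is *correlated* if, for some actions $a,b$, the set $K_a\cap K_b$ does not $d$-separate $K_a\setminus K_b$ from $K_b\setminus K_a$.

In either case set $\kappa(\mathcal I)=\infty$. Otherwise set $\kappa(\mathcal I)=\kappa((K_a)_{a\in\mathcal A})$.

The absence of signaling is the graphical form of partial nestedness.

**Theorem 3 (Main theorem).** *Fix any information structure $\mathcal I$, and let $\kappa=\kappa(\mathcal I)$.*

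1. *If $\kappa<\infty$, an $\varepsilon$-optimal policy can be computed in time $n^{O((\varepsilon^{-2}\log n)^{\kappa-1})}$. If $\kappa=1$, an optimal policy can be computed in polynomial time.*
2. *If $2\le\kappa<\infty$ and ETH holds, there is $\varepsilon>0$ such that $V^*$ cannot be approximated within $\varepsilon$ in time $\exp(O((\log n)^{\kappa-\delta}))$, for any $\delta>0$.*
3. *If $\kappa=\infty$, it is NP-hard to distinguish $V^*=1$ from $V^*\le2/3$.*

Two propositions, proved in Appendix B, connect POSTs to free teams.

**Proposition 4 (Decoupling).** *For each action $a$, let $K_a$ be a set of system variables that are ancestors of $a$. Suppose that $K_b\subseteq K_a$ whenever $b$ is an ancestor of $a$, and that no pair is correlated. Then the team in which each $a$ sees $K_a$ can be transformed into a free team with the same optimal value and exponent at most $\kappa((K_a))$. Policies can be converted back without loss. Both operations take polynomial time.*

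**Proposition 5 (Hard patterns).** *For a signaling or correlated structure, it is NP-hard to distinguish $V^*=1$ from $V^*\le0.65$.*

*Proof of Theorem 3.* Part 3 follows from Proposition 5. Without signaling, induction on time shows that every action $a$ is a function of $x_{K_a}$, so observing earlier actions adds nothing. Part 1 then follows from Proposition 4 and Theorem 1.

Letting the kernels ignore their inputs also embeds every free team on $(K_a)$. The instances of Theorem 2 have $\log n=\tilde O(N^{1/\kappa})$, so the algorithm excluded in part 2 would decide 3SAT in time $2^{o(N)}$. ∎

### 3.3 Examples of Information Structures and their Exponents

**Classical structures.** A split exists exactly when two of the sets $K_a$ are incomparable. Thus $\kappa=1$ exactly when there is no signaling and the $K_a$ form a chain. Under ETH, no other POST structure has a polynomial-time approximation scheme.

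**Dec-POMDPs and communication.** Private observations of a common hidden state give a correlated structure. An encoder and a decoder give a signaling structure. Both have $\kappa=\infty$.

**Independent subsystems.** Let two or more agents with perfect recall observe and control separate subsystems, coupled only through the reward. The two variables in a root split must belong to different agents. Nobody sees both, so neither child splits. Hence $\kappa=2$ for every horizon.

**Public signals.** Let $u,z_1,\dots,z_h$ be independent. Agent 1 acts $h$ times and sees $u,z_1,\dots,z_{j-1}$ at its $j$-th decision. Agent 2 acts once and sees $z_1,\dots,z_h$. Actions affect only the reward.

Every split pairs $u$ with some $z_j$, and the child whose set contains $u$ cannot split again. So there are at most $h$ splits, and using $z_1,\dots,z_h$ in order attains this. Hence $\kappa=h+1$: each public signal raises the exponent by one.

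**Each agent misses one observation.** Let $k$ actions each see all but a different one of $k$ independent variables. Every pair is admissible, so $\kappa=2^{k-1}$. This is the largest finite exponent with $k$ actions, because passing from a node $(P,u)$ to either child strictly reduces the number of sets $K_a$ containing $P$.

## 4 Characterizing the Time Complexity of Reinforcement Learning

A learner knows $\mathcal I$ and the alphabets, whose sizes are at most $q$, with $q\ge2$. In each episode it plays a policy and sees the observables and the reward. It must output the tables of an $\varepsilon$-optimal policy with probability at least $2/3$.

**Corollary 6.** *Let $\kappa=\kappa(\mathcal I)$ and put $n=q/\varepsilon$.*

1. *If $\kappa<\infty$, some learner uses $\mathrm{poly}(n)$ episodes and time $n^{O((\varepsilon^{-2}\log n)^{\kappa-1})}$.*
2. *Assume randomized ETH, and let $\varepsilon$ be a small enough constant. If $2\le\kappa<\infty$, no learner runs in time $\exp(O((\log q)^{\kappa-\delta}))$ for any $\delta>0$. If $\kappa=\infty$, none runs in time $\exp(q^{o(1)})$.*

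The proof is in Appendix B.3. The learner never fits the latent kernels, so it needs no identifiability assumption.

## 5 Extension to Rewards with an Information Structure

A POST reward may read every observable. We now append a final system variable $Y\in\{0,1\}$ with an *arbitrary* information set, and maximize $\mathbb E[Y]$. In this section we assume $\mathcal I_a\subseteq\mathcal S$ for every action. Actions are thus observed through system variables, whose kernels are part of the instance.

We need four notions.

- A system variable is *live* if it is $Y$ or an ancestor of $Y$ in $\mathcal G^\circ$. Let $W$ be the set of these variables. An action is live if it has a child in $W$.
- The *family* of a system variable $w$ is $\mathrm{fam}(w)=\{w\}\cup(\mathcal I_w\cap\mathcal S)$. The *moral graph* $\mathcal M$ on $W$ joins two variables if they lie in the family of some $w\in W$.
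- For a live action $a$, let $H_a$ be the component of $Y$ in $\mathcal M-\mathcal I_a$. Let $H_a^+$ consist of $H_a$ and everything reachable from it by directed paths in $\mathcal G^\circ-\mathcal I_a$.
- An observation $v\in\mathcal I_a$ of a live action is *requisite* if, for some $w\in W\cup\{v\}$, the set $\mathrm{fam}(w)$ contains $v$ and meets $H_a^+$.

*Saturate* the structure as follows. Whenever $v$ is requisite for $a$, add edges from $v$ to all children of $a$, and recompute these notions. Stop when nothing changes. In the saturated structure put

$$\Omega=W\cap\bigcup_{b\text{ live}}\mathcal I_b,\qquad K_a=\Omega\setminus H_a\quad(a\text{ live}).$$

The structure is now called *signaling* if some action $b$ is an ancestor of a live action $a$ and $\mathcal I_b\cap H_a^+\ne\emptyset$. Correlation and $\kappa$ are then defined from these $K_a$ as in Definition 2.

**Theorem 7.** *With this definition of $\kappa$, Theorem 3 and Corollary 6 hold for every structure of this section.*

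The proof is in Appendix C. As an example, consider an MDP with at least two memoryless decisions. It has $\kappa=1$ when the reward reads only the final state, and $\kappa=\infty$ when the reward reads the whole trajectory.

## 6 Conclusion

Under ETH, the splitting exponent determines the time needed for near-optimal planning under every fixed POST information structure. Under randomized ETH, it does the same for learning. Partially nested structures turn out to span the whole range, from polynomial time through an infinite quasi-polynomial hierarchy to NP-hardness.

The constants in our algorithms depend on the structure, so the upper bounds do not address growing horizons. The classification also leaves open equilibria in games, sums of rewards with different scopes, and restricted reward scopes combined with directly observed actions.

## References

- Aaronson, Impagliazzo, Moshkovitz (2014). AM with multiple Merlins. arXiv:1401.6848.
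- Aaronson, Wigderson (2009). Algebrization: a new barrier in complexity theory. *ACM TOCT*.
- Altabaa, Yang (2024). On the role of information structure in reinforcement learning for partially-observable sequential teams and games. arXiv:2403.00993.
- Andersson, Perlman (1993). Lattice models for conditional independence in a multivariate normal distribution. *Ann. Statist.*
- Barman, Fawzi (2018). Algorithmic aspects of optimal channel coding. *IEEE Trans. Inf. Theory*.
- Ben-Sasson, Sudan (2008). Short PCPs with polylog query complexity. *SIAM J. Comput.*
- Bernasconi, Castiglioni, Celli, Farina (2026). A unifying framework for quasi-polynomial optimization of fixed-degree polynomials. arXiv:2607.25693.
- Bernstein, Givan, Immerman, Zilberstein (2002). The complexity of decentralized control of Markov decision processes. *Math. Oper. Res.*
- Brandão, Harrow (2013). Quantum de Finetti theorems under local measurements with applications. arXiv:1210.6367.
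- Carey, Lee, Evans (2024). Toward a complete criterion for value of information in insoluble decision problems. arXiv:2407.09883.
- Dinur (2007). The PCP theorem by gap amplification. *J. ACM*.
- Feige (1998). A threshold of ln n for approximating set cover. *J. ACM*.
- Golowich (2026). The fine-grained complexity of approximate Nash equilibrium and free games. arXiv:2609.07136.
- Ho, Chu (1972). Team decision theory and information structures in optimal control problems, Part I. *IEEE Trans. Autom. Control*.
- Impagliazzo, Paturi, Zane (2001). Which problems have strongly exponential complexity? *JCSS*.
- Lauritzen (1996). *Graphical Models*. Oxford University Press.
- Lauritzen, Nilsson (2001). Representing and solving decision problems with limited information. *Management Science*.
- Liu, You, Zhang (2026). Principled learning-to-communicate with quasi-classical information structures. arXiv:2603.03664.
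- Mahajan, Tatikonda (2009). A graphical modeling approach to simplifying sequential teams. *WiOpt*.
- Mauá, de Campos, Zaffalon (2012). Solving limited memory influence diagrams. arXiv:1109.1754.
- van Merwijk, Carey, Everitt (2022). A complete criterion for value of information in soluble influence diagrams. arXiv:2202.11629.
- Mie (2009). Short PCPPs verifiable in polylogarithmic time with O(1) queries. *Ann. Math. Artif. Intell.*
- Papadimitriou, Tsitsiklis (1982). On the complexity of designing distributed protocols. *Inform. Control*.
- Papadimitriou, Tsitsiklis (1986). Intractable problems in control theory. *SIAM J. Control Optim.*
- Pearl (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.
- Rabin, Ben-Or (1989). Verifiable secret sharing and multiparty protocols with honest majority. *STOC*.
- Raz (1998). A parallel repetition theorem. *SIAM J. Comput.*
- Saldi et al. (2019). Non-signaling approximations of stochastic team problems. arXiv:1905.07162.
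- Spielman (1996). Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Inf. Theory*.
- Witsenhausen (1971). Separation of estimation and control for discrete time systems. *Proc. IEEE*.

## Appendix A: Proofs of Section 2

### A.1 Proof of Theorem 1

Add to $\Omega$ a constant dummy variable that nobody sees. It takes part in no split, so $\kappa$ is unchanged. Let $\mathcal L$ consist of $\Omega$ and all intersections of one or more of the $K_a$. For $S\in\mathcal L$ and $u\notin S$, the pair $(S,u)$ is admissible.

Deleting $P\setminus P'$ from every label of a splitting tree shows that

$$F(P,u)\le F(P',u)\le\kappa\qquad(P'\subseteq P).\tag{1}$$

Together with the recursion, this gives, for $S,E\in\mathcal L$,

$$F(S,z)+F(E,u)\le F(S\cap E,u)\qquad(u\in S\setminus E,\ z\in E\setminus S).\tag{2}$$

**Networks.** A *network* has node set $\mathcal L$ and, for each $S\subsetneq G$, a wire $S\to G$ carrying $\ell(S,G)\ge0$ bits. Every node is *free* or *fixed*. The fixed nodes include $\Omega$ and are closed under taking supersets in $\mathcal L$.

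A fixed node $G$ has a table that computes its outputs from $x_G$ and its incoming wires. The output of $\Omega$ is the reward. Wires into free nodes are empty, and a policy chooses the outputs of each free node $S$ as a function of $x_S$. Under any policy, the outputs of every node $G$ are functions of $x_G$.

Initially only $\Omega$ is fixed. The wire $S\to\Omega$ carries the actions $a$ with $K_a=S$, and all other wires are empty. Put $\lambda=\lceil\varepsilon^{-2}\log n\rceil$. We maintain the invariant

$$\ell(S,G)=O\big(\varepsilon^2\lambda^{F(S,u)}\big)\quad\text{for every }u\in G\setminus S.\tag{3}$$

It holds initially because $F\ge1$. We fix the nodes one at a time, losing $O(\varepsilon)$ in value at each step.

**Fixing a node.** Let $S$ be a maximal free node. Call $E\to G$ a *side wire* if $G\supsetneq S$ and $E\not\supseteq S$. All strict supersets of $S$ are fixed. Hence the reward is a known function of $x$, the tuple $m$ of outputs of $S$, and the side wires. The side wires are not downstream of $S$, so they do not depend on $m$.

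Partition the variables outside $S$ into levels $Z_t=\{v:F(S,v)=t\}$ for $1\le t\le\kappa$, and write $y_t=x_{Z_t}$. For each $t\le\kappa-1$ and each $j\in[\lambda]^t$, draw an independent sample $y_t^j$ of $y_t$. Through its prefixes, an index $j\in[\lambda]^t$ specifies values $y^j_{\le t}$ for the first $t$ levels.

For a side wire $E\to G$, let $t_E=\max_{z\in E\setminus S}F(S,z)$, with $t_E=0$ if $E\subseteq S$. By (2), $t_E\le\kappa-1$. For $j\in[\lambda]^{t_E}$, the value of this wire at $(x_S,y^j_{\le t_E})$ is a function of $x_{S\cap E}$.

The node $S\cap E$ is a strict subset of $S$, so it is free. Append to the wire $S\cap E\to S$ a list of $\lambda^{t_E}$ entries, intended to hold these values. For any $u\in S\setminus E\subseteq G\setminus E$, (3) and (2) bound the length of this list by

$$\lambda^{t_E}\cdot O\big(\varepsilon^2\lambda^{F(E,u)}\big)=O\big(\varepsilon^2\lambda^{F(S\cap E,u)}\big).$$

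Doing this for every side wire therefore preserves (3).

Now fix the table of $S$. It outputs the $m$ that maximizes the reward at $(x_S,y^j_{\le\kappa-1},y_\kappa)$, averaged over $j\in[\lambda]^{\kappa-1}$ and over the true law of $y_\kappa$. In this computation the side wires take their listed values. Every policy of the new network induces a policy of the old one with the same value.

**The loss.** Take an optimal policy of the old network. Keep it at the other free nodes, and fill the lists truthfully. Fix $x_S$, and let $f_m(y_1,\dots,y_\kappa)$ be the reward when $S$ outputs $m$.

*Claim. For $t\ge1$ and fixed $y_{>t}$, there are at most $2^{O(\varepsilon^2\lambda^t)}$ distinct functions $f_m(\cdot,y_{>t})$.*

Let $D=S\cup Z_{t+1}\cup\dots\cup Z_\kappa$. The dummy lies in $Z_1$, so $D\ne\Omega$. Given $m$ and $x_D$, the outputs of all nodes $G$ with $S\subseteq G\subseteq D$ are constants. Thus $m$ affects the function only through the constants on wires $G\to G'$ with $S\subseteq G\subseteq D$ and $G'\not\subseteq D$. For such a wire, take $u\in G'\setminus D$. By (1), $F(G,u)\le F(S,u)\le t$. The claim follows from (3).

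Define

$$A_t(m)=\lambda^{-t}\sum_{j\in[\lambda]^t}\mathbb E_{y_{>t}}\,f_m(y^j_{\le t},y_{>t}).$$

Then $A_0$ is the true conditional value, and the table picks a maximizer $\hat m$ of $A_{\kappa-1}$.

To bound $\max_m(A_t-A_{t-1})(m)$, move the maximum inside $\mathbb E_{y_{>t}}$ and condition on the samples of levels below $t$. By the claim, what remains is a maximum of $2^{O(\varepsilon^2\lambda^t)}$ averages. Each averages $\lambda^t$ independent centered variables with ranges of length one. Hoeffding's maximal inequality gives

$$\mathbb E\max_m\big(A_t(m)-A_{t-1}(m)\big)=O(\varepsilon).$$

The old output $m^*$ does not depend on the samples. Summing over $t$,

$$\mathbb E A_0(\hat m)\ge\mathbb E A_{\kappa-1}(\hat m)-O(\varepsilon)\ge\mathbb EA_{\kappa-1}(m^*)-O(\varepsilon)=A_0(m^*)-O(\varepsilon).$$

Averaging over $x_S$ shows that some choice of samples loses only $O(\varepsilon)$. For $\kappa=1$ there are no samples and no loss.

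**Running time.** After $|\mathcal L|-1=O(1)$ steps, all nodes are fixed and the network defines a policy of the team. By (3), every table can be computed in time $n^{O(\lambda^{\kappa-1})}$. There are $O(\lambda^{\kappa-1})$ samples in total, so all their outcomes can be enumerated within the same bound. Evaluate each resulting policy exactly, return the best, and rescale $\varepsilon$. ∎

### A.2 Proof of Theorem 2

We use three known results. All verifiers in them run in polynomial time, use logarithmically many random bits, make $O(1)$ nonadaptive bit queries, and have perfect completeness.

- **Short PCPs** (Dinur, 2007). Formulas of size $N$ have proofs of length $\tilde O(N)$, and unsatisfiable formulas are rejected with probability at least $1/2$.
- **Short proofs of proximity** (Ben-Sasson and Sudan, 2008; Dinur, 2007; Mie, 2009). Fix $\delta>0$. A circuit of size $s$ has a verifier that queries the circuit's input and a proof of length $\tilde O(s)$. It rejects with probability at least $1/2$ whenever the input is $\delta$-far from every satisfying input.
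- **Codes** (Spielman, 1996). There are systematic binary codes $\mathrm{Enc}$ with constant rate, constant relative distance $\delta_0>0$, and efficiently constructible linear-size encoding circuits.

**Protocols.** A *protocol* has $O(1)$ independent coins, each with $N^{O(1)}$ values and a *type* in $\Omega$. It has $O(1)$ provers, each labeled by an admissible pair and each outputting a string. The verifier reads $O(1)$ bits from a prover labeled $(P,u)$, at positions determined by coins with types in $P+u$. It decides using these bits and all coins. We maintain two properties, for some constant $\gamma>0$.

- *Completeness.* For a satisfiable formula, the provers can win surely while each prover $(P,u)$ uses only coins with types in $P$.
- *Soundness.* For an unsatisfiable formula, they lose with probability at least $\gamma$, even if each prover $(P,u)$ sees all coins whose type is not $u$.

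Take a splitting tree with $\kappa$ leaves and root $(\emptyset,u)$. A short PCP whose coins have type $u$ is a protocol with the root as its only prover. We now split provers along the tree.

**Splitting a prover.** Suppose $(P,u)$ splits through $z$. View its string as $\ell_2$ columns of length $\ell_1$. Say the verifier wants entry $i_h$ of column $c_h$, for $h=1,\dots,s$, where $s=O(1)$.

Introduce new coins of type $z$: a uniform position $\zeta$ in a codeword, and the coins of a proximity verifier with $\delta=\delta_0/(4s)$. Replace the prover by two provers, whose honest outputs are as follows.

- The *row prover* $(P+z,u)$ outputs bit $\zeta$ of the encoding of each column. This takes $\ell_2$ bits.
- The *column prover* $(P+u,z)$ outputs the requested bits $\beta_h$ and the words $w_h=\mathrm{Enc}(\text{column }c_h)$. It adds one proof of proximity for the statement that every $w_h$ encodes a string with entry $\beta_h$ at position $i_h$. This takes $\tilde O(\ell_1)$ bits.

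The verifier checks the proof, compares bit $\zeta$ of each $w_h$ with bit $c_h$ of the row, and runs the old test using the $\beta_h$. It stays nonadaptive by making the proximity queries for all $2^s$ possible values of $\beta$. The query positions have the required types, and completeness is preserved.

**Soundness.** Fix strategies for the new protocol. For each value of the old coins and each $c$, decode column $c$ as the string whose codeword at $\zeta$ agrees most often with bit $c$ of the row. Here the probability is over the new coins. The decoded string does not depend on coins of type $u$, so it is a legal strategy for the old prover. By the triangle inequality, every other codeword disagrees with that bit with probability at least $\delta_0/2$.

The column prover does not see the new coins. So the event $B$ that some $\beta_h$ differs from the decoded entry depends only on the old coins. Fix old coins in $B$.

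If $(w_h)$ is $\delta$-far from satisfying the statement, the verifier rejects with probability at least $1/2$. Otherwise each $w_h$ is within $\delta_0/4$ of a codeword whose message has entry $\beta_h$. For some $h$ this is not the decoded codeword, so the comparison fails with probability at least $\delta_0/4$.

For each fixed value of the new coins, the other provers also follow legal old strategies. Hence the old test, run with the decoded bits, rejects with probability at least $\gamma$. The new verifier therefore rejects with probability at least

$$\max\{\delta_0\Pr(B)/4,\ \gamma-\Pr(B)\}\ge\delta_0\gamma/8.$$

**The team.** Choose the dimensions so that a node with $f$ leaves below it outputs $\tilde O(N^{f/\kappa})$ bits. After $\kappa-1$ splits, every prover outputs $\tilde O(N^{1/\kappa})$ bits and the soundness gap is still constant.

Let $x_v$ be the tuple of coins of type $v$. Assign each leaf $(P,u)$ to an action $a$ with $P\subseteq K_a$ and $u\notin K_a$. Each action outputs the strings of its leaves, and the reward is the verifier's decision. Both properties pass to this free team, whose tables can be written in time $2^{\tilde O(N^{1/\kappa})}$. ∎

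## Appendix B: Proofs of Sections 3 and 4

We use standard properties of $d$-separation: it satisfies the graphoid axioms and composition, and is characterized by the moralization criterion (Pearl, 1988; Lauritzen, 1996).

### B.1 Proof of Proposition 4

Write $A\bowtie B$ if $A\cap B$ $d$-separates $A\setminus B$ from $B\setminus A$.

**Lemma 8.** *If $K_a\bowtie K_b$ for all $a,b$, then $A\bowtie B$ for all sets $A,B$ formed from the $K_a$ by unions and intersections.*

*Proof.* Fix $A$ and $v\notin A$. By weak union and the intersection axiom, the subsets $D\subseteq A$ that $d$-separate $v$ from $A\setminus D$ are exactly those containing a certain set $D_v$. By composition and decomposition, $A\bowtie B$ holds exactly when $D_v\subseteq B$ for all $v\in B\setminus A$. This property of $B$ is closed under unions and intersections. Since $\bowtie$ is symmetric, we can apply this closure to each argument in turn. ∎

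**Factorization.** Let $\Omega=\bigcup_aK_a$. Let $\mathbb P(x\mid d)$ be the law of $x=x_\Omega$ when the actions are set to $d$, and let $\bar r(x,d)$ be the corresponding conditional mean reward. Then

$$V(\pi)=\sum_x\mathbb P(x\mid\pi(x))\,\bar r(x,\pi(x)).$$

For a nonempty set $J$ of actions, let $K_J=\bigcap_{a\in J}K_a$. The *block* $B_J$ consists of the variables that lie in $K_a$ exactly for $a\in J$. List the nonempty blocks in order of decreasing $|J|$.

Put $U=\bigcup_{c\notin J}K_c$. The blocks preceding $B_J$ lie in $U$, and they include all of $K_J\cap U=K_J\setminus B_J$. For fixed $d$, the system variables factor according to $\mathcal G^\circ$. So $K_J\bowtie U$ and the chain rule give

$$\mathbb P(x\mid d)=\prod_JQ_J\big(x_{B_J}\mid x_{K_J\setminus B_J},\,d_{A_J}\big).\tag{4}$$

Here $Q_J$ is computed from the law of $x_{K_J}$, and $A_J$ is the set of actions with a child in $K_J$ or among its $\mathcal G^\circ$-ancestors. Conditionals on null events are chosen arbitrarily. We call the conditioning arguments of $Q_J$ its *context*.

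Each $b\in A_J$ is an ancestor of every action in $J$. Hence $b\notin J$ and $K_b\subseteq K_J\setminus B_J$. Under any policy, the context of $J$ is therefore determined by the blocks $B_{J'}$ with $J'\supsetneq J$.

**The free team.** Generate $x_{B_J}$ by applying the quantile function of $Q_J$ to an independent uniform number in $[0,1)$. Cut $[0,1)$ at the breakpoints of all contexts, and let $\omega_J$ be the interval containing that number. There are polynomially many intervals. This defines $x(\omega,d)$ recursively.

In the free team, action $a$ sees $(\omega_J)_{J\ni a}$, and the reward is $\bar r(x(\omega,d),d)$. Choosing one representative from each block shows that its exponent is at most $\kappa((K_a))$.

Under an original policy, induction along the blocks shows that $x_{K_a}$ is a function of $(\omega_J)_{J\ni a}$. So that policy yields a free policy with the same value.

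**Converting back.** Let $\sigma$ be a free policy. For every $J$, context and value of $x_{B_J}$, independently draw a table entry from the conditional law of $\omega_J$ given that outcome. Action $a$ goes through the blocks with $J\ni a$ in order. At each one, it computes the context using $\sigma$ and the entries already read, and then reads $\omega_J$ from the table. Finally it plays $\sigma_a$.

Each factor $Q_J$ in (4), multiplied by the probability of the entry read, equals $\Pr(\omega_J)$ if the quantile function outputs $x_{B_J}$, and zero otherwise. Thus the expected value of this policy is the value of $\sigma$.

The value is a sum of polynomially many terms, each of which reads $O(1)$ entries. The method of conditional expectations therefore fixes the table in polynomial time without loss. ∎

### B.2 Proof of Proposition 5

Variables not mentioned in a construction have singleton alphabets.

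**Signaling.** Given a collection of subsets of $\mathbb Z_N$ and a number $k$, it is NP-hard to distinguish whether some $k$ of them cover everything or every $k$ of them cover at most a $0.65$ fraction (Feige, 1998).

Among directed paths from an action $b$ to an action $a$ with $K_b\not\subseteq K_a$, take a shortest one. Only its last vertex before $a$ lies in $\mathcal I_a$. Choose $v\in K_b\setminus K_a$ and let $x_v$ be uniform on $\mathbb Z_N$.

Give the path vertices before $a$ the alphabet $[k]$, with system variables copying their predecessors. Action $a$ names a set in the collection and is rewarded if that set contains $x_v$. It receives one of $k$ symbols, and $b$ can choose that symbol as any function of $x_v$. So $V^*$ is the largest fraction covered by $k$ sets.

**Correlation.** By the PCP theorem and parallel repetition (Raz, 1998), it is NP-hard to distinguish two-prover games of value $1$ from those of value at most $1/2$. Let $(i,j)\in\mathbb Z_N^2$ be the pair of questions. We may assume there is no signaling, so neither action of the correlated pair $a,b$ is an ancestor of the other.

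There is a walk in $\mathcal G^\circ$ from $K_a\setminus K_b$ to $K_b\setminus K_a$ whose colliders lie in $K_a\cap K_b$ and whose other vertices do not. Take a shortest one. Its interior non-colliders then lie outside $K_a\cup K_b$. Give each occurrence of a vertex on the walk its own coordinate.

If there is no collider, the walk consists of two directed paths from a common top. By symmetry, assume the top is not the final vertex. The top draws $i$, which is copied along the walk. The final vertex instead draws $j$ given $i$ and stores only $j$.

If there are $r\ge1$ colliders, they cut the walk into segments $0,\dots,r$. The top of segment $s$ draws a uniform $\xi_s\in\mathbb Z_N$, which is copied along the segment. The first collider draws $(i,j)$ and stores $(\xi_0+i,\xi_1+j)$. For $s\ge2$, collider $s$ stores $\xi_s-\xi_{s-1}$.

The collider values are jointly uniform and independent of $(i,j)$, so they act as common randomness. Given them, the view of $a$ is equivalent to $i$ and the view of $b$ to $j$. In both cases the reward can recover $(i,j)$ from $x_{K_a\cup K_b}$ and apply the game's predicate. Then $V^*$ is the value of the game. ∎

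### B.3 Proof of Corollary 6

Play each constant action vector $d$ for $\mathrm{poly}(q/\eta)$ episodes. With probability at least $2/3$, the empirical versions of $\mathbb P(\cdot\mid d)$ and $\mathbb P(\cdot\mid d)\bar r(\cdot,d)$ all have $\ell_1$-error at most $\eta$.

Estimate $\bar r$ and each $Q_J$ by empirical conditionals. For $Q_J$, set the actions outside $A_J$ to default values. These estimates have error at most $2\eta$ on average over the true law of the conditioning variables.

Replace the factors of (4) one at a time, then replace $\bar r$, and sum the errors over $d$. Every policy value changes by $O(q^T\eta)$. Take $\eta$ to be a small multiple of $\varepsilon q^{-T}$. The construction in B.1 uses only the factorization (4), so it and Theorem 1 apply to the estimated model.

Conversely, given a hard instance, simulate the learner on it and evaluate the returned policy exactly. The reductions of Theorem 2 and Proposition 5 then give part 2. ∎

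## Appendix C: Proof of Theorem 7

### C.1 Keys

Our reductions add coordinates to existing variables. A live system variable *publishes* a value by having it copied along a directed path to $Y$ in $\mathcal G^\circ$.

Given a simple path $Y=v_0,v_1,\dots,v_r$ in $\mathcal M$, we *place a key at $v_r$* as follows. Each $v_i$ with $i\ge1$ draws a uniform element $\xi_i$ of a finite abelian group. For $i\ge2$, a live variable whose family contains $v_{i-1}$ and $v_i$ publishes $\xi_i-\xi_{i-1}$.

Since $v_1$ is a parent of $Y$, the reward can compute the key $\xi_r$. The published differences are uniform and independent of it. If $r=0$, then $Y$ draws the key itself.

By using a path in $H_a$ and then copying downward, we can place a key at any vertex of $H_a^+$. That key is independent of all the added coordinates in $\mathcal I_a$.

### C.2 Saturation preserves complexity

Every instance of the original structure is an instance of the saturated one, with the same policies. For the converse, apply the next lemma a constant number of times.

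**Lemma 9.** *Let $v$ be requisite for $a$. An instance that uses additional edges from $v$ to the children of $a$ can be transformed, in time $\mathrm{poly}(n/\eta)$, into an instance without them whose optimal value lies in $[V^*,V^*+\eta]$.*

*Proof.* Take a prime $p>1+2n^T/\eta$ of polynomial size, and regard $x_v$ as an element of $\mathbb F_p$. Let $w$ witness that $v$ is requisite. At a vertex of $\mathrm{fam}(w)\cap H_a^+$, place a key $(t,\beta)$. Here $t\in\mathbb F_p\times\mathbb F_p^\times$ is a column vector and $\beta\in\mathbb F_p^2$ is a row vector. Then make these changes.

1. Variable $v$ also holds a $2\times2$ matrix $\Lambda$, uniform subject to $\Lambda_{11}=x_v$.
2. Action $a$ also reports a matrix $\Lambda'$. Its children use $\Lambda'_{11}$ in place of $x_v$, reading invalid symbols as a default.
3. Variable $w$ computes $\sigma=t^\top\Lambda+\beta$. If $w$ is live, it publishes $\sigma'=\sigma$. Otherwise $w=v$ stores $\sigma$, action $a$ reports a value $\sigma'$, and a live child of $a$ publishes it.
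4. A live child of $a$ draws a uniform $s\in\mathbb F_p\times\mathbb F_p^\times$ and publishes $(s,\Lambda's)$.
5. The reward is set to zero unless $(\sigma'-\beta)s=t^\top\Lambda's$.

Truthful reports pass the test, so the optimal value does not decrease.

*False reports rarely pass.* Fix a policy, and substitute fixed values for the original coordinates of $\mathcal I_a$. The rest of the view of $a$ consists of $\Lambda$, key differences, and possibly $\sigma$. These are jointly independent of $(t,s)$.

A report passes only if $\big(\sigma'-\sigma-t^\top(\Lambda'-\Lambda)\big)s=0$. For a false report, the row vector in parentheses vanishes with probability at most $1/(p-1)$. If it is nonzero, it annihilates $s$ with probability at most $1/(p-1)$. A union bound over the at most $n^T$ substituted values bounds the probability of a successful false report by $\eta$. So making the reports truthful loses at most $\eta$.

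*With truthful reports, the new coordinates do not help.* Draw the keys and $s$ in advance, together with a uniform matrix $\Lambda^0$ satisfying $\Lambda^0_{11}=0$. The matrix

$$\Lambda=\Lambda^0+\frac{x_v}{t_2s_2}\begin{pmatrix}t_2\\-t_1\end{pmatrix}\begin{pmatrix}s_2&-s_1\end{pmatrix}$$

has the required law, and satisfies $t^\top\Lambda=t^\top\Lambda^0$ and $\Lambda s=\Lambda^0s$. Every new coordinate of a system variable is now a function of that variable's original value and the advance randomness. The policy can thus be simulated in the given instance with common randomness. ∎

From now on the structure is saturated.

If it is signaling, place a key in $\mathbb Z_N$ at a vertex of $\mathcal I_b\cap H_a^+$. Use this key as the element to be covered in the first construction of B.2, along a shortest path from $b$ to $a$. A live child of $a$ publishes the chosen set. The view of $a$ consists of one symbol in $[k]$ and coordinates independent of the key, so the same analysis gives hardness.

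In the rest of the proof there is no signaling.

### C.3 Each action may be given $K_a$

Let $\partial_a\subseteq\mathcal I_a$ be the set of vertices of $\mathcal M$ outside $H_a$ that are adjacent to it. For live actions we have three facts.

1. Every variable of $W\setminus H_a$ is an ancestor of $a$, since its directed path to $Y$ in $\mathcal G^\circ$ meets $\mathcal I_a$.
2. If $b$ is an ancestor of $a$, then $H_a$ avoids $\mathcal I_b$. Hence $H_a\subseteq H_b$ and $K_b\subseteq K_a$.
3. The members of $\partial_c$ are requisite for $c$, so they are parents of every child of $c$. If $c$ is not an ancestor of $a$, its live children lie in $H_a$ by fact 1. In that case $\partial_c\subseteq H_a\cup\partial_a$.

**Lemma 10.** *The optimal value is unchanged if each live action $a$ sees any set between $\partial_a$ and $W\setminus H_a$. A policy using the sets $K_a$ can be converted in polynomial time, without loss, to one using the sets $\partial_a$.*

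*Proof.* Take an optimal policy. Write each non-live system variable as a function of its parents and independent noise, and fix the noise without decreasing the value. Each live action $a$ is then a function of those variables of $W$ that reach it by paths through actions and non-live variables.

Suppose such a path starts in $H_a$. Consider its first vertex that is an action or lies in $\mathcal I_a$. Its predecessor is in $H_a^+$. If this vertex is an action, the structure is signaling. Otherwise it is requisite for $a$, and so is live by saturation. Both cases are contradictions. Hence $a$ uses only $W\setminus H_a$.

It remains to convert any policy on the sets $W\setminus H_a$ to one on the sets $\partial_a$. Process the live actions in time order, assuming that each $b<a$ already uses only $\partial_b$.

Let $C$ be a component of $\mathcal M-(H_a\cup\partial_a)$, and let $N\subseteq\partial_a$ be its neighborhood. Substitute the earlier actions into the kernels. By fact 3, the product of the live kernels has the form

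$$\Psi(x_C,x_N)\,\Phi\big(x_{W\setminus C},(d_c)_{c\ge a}\big).$$

Also by fact 3, $C$ avoids $\partial_c$ for every $c\ge a$. So either $C\subseteq H_c$, and $c$ does not use $x_C$, or $C\cup N\subseteq W\setminus H_c$.

In the policies of all $c\ge a$, replace $x_C$ by $g(x_N)$ for a common table $g$. If each $g(x_N)$ is drawn proportionally to $\Psi(\cdot,x_N)$, the factorization shows that the expected value is unchanged. The value is a sum over $x_N$ of terms depending only on $g(x_N)$, so a best table can be found entry by entry. After all components are processed, $a$ uses only $\partial_a$. ∎

By facts 1 and 2, Proposition 4 applies to the live variables and actions when no pair is correlated. Theorem 1 and Lemma 10 then give the upper bound for planning.

For policies on the sets $K_a$, the conversion involves only variables of $\Omega$, which are observed. It can therefore be run with the estimated values of B.3. Each of its $O(1)$ steps loses at most twice the estimation error. This gives the upper bound for learning.

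### C.4 Embedding the hard instances

The instances from Theorem 2 and from the correlated case of B.2 have kernels that ignore the actions. They use a set $A'$ of live actions, and their reward reads $d_{A'}$ and the variables of $\bigcup_{a\in A'}K_a$. For each such variable $v$, put

$$U_v=\bigcup\{K_c:c\in A',\ v\notin K_c\}.$$

Suppose that *each $v$ is joined to $Y$ by a path in $\mathcal M-U_v$*. Place an independent key at $v$ along that path, and let $v$ publish $x_v$ plus its key. Let a live child of each $a\in A'$ publish $d_a$. Now $Y$ can compute the intended reward, and by Lemma 10 the team can achieve the intended value.

It cannot achieve more. The differences and encrypted values are jointly uniform and independent of $x$, so they are common randomness. Together with $x_v$, they determine all keys on the path of $v$. Only actions with $v\in K_a$ see those keys, because $\mathcal I_a\cap W\subseteq K_a$. Finally, $a$ sees a published $d_b$ only if $b$ is its ancestor. Then $K_b\subseteq K_a$, so $a$ can simulate $b$.

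It remains to find the paths. In the correlated case $A'=\{a,b\}$. A variable in $K_a\setminus K_b$ has a path inside $H_b$, and symmetrically. For a variable in both sets, $U_v$ is empty.

In the uncorrelated case, $A'$ consists of all live actions. Let $C$ be the component of $v$ in $\mathcal M-U_v$, and suppose $Y\notin C$. Its neighborhood $N\subseteq U_v$ is nonempty. Every vertex of $C$ is a $\mathcal G^\circ$-ancestor of $N$, and every live family meeting $C$ lies in $C\cup N$. By the moralization criterion,

$$\text{distinct }u,u'\in N\text{ are }d\text{-connected given }Z\setminus\{u,u'\}\quad\text{whenever }N\subseteq Z\subseteq U_v.\tag{5}$$

For $u\in N$, let $K(u)$ be the intersection of the sets $K_c$ that contain $u$ and omit $v$. Choose $u$ with $K(u)$ maximal, and set

$$U'=\bigcup_{u'\in N\setminus K(u)}K(u').$$

Then $u\notin U'$. Indeed, $u\in K(u')$ implies $K(u)\subseteq K(u')$, so maximality would give $u'\in K(u)$.

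By Lemma 8, $K(u)\bowtie U'$. If some $u'\in N$ lay outside $K(u)$, weak union would contradict (5) with $Z=K(u)\cup U'$. Hence $N\subseteq K(u)\subseteq K_c$ for some $c$ with $v\notin K_c$. But then $v\in H_c$, so $v$ reaches $Y$ while avoiding $N$. This contradicts $Y\notin C$.

The paths therefore exist. All reductions in this appendix increase the instance size polynomially. With $\eta$ a small constant in Lemma 9, parts 2 and 3 of Theorem 3 follow. The learning lower bounds follow as in B.3. ∎
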